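# A Short Proof of the Internal-Model Obstruction to Robust Output Regulation of Linear Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Zha and Zhang proved that some uncertain linear time-varying systems admit no exact robust regulator based on a linear finite-dimensional internal model. We give a short direct proof, using their scalar periodic example. Any $\nu+1$ states of a regulator of order $\nu$ are linearly dependent, whereas the motions required at $\nu+1$ parameter values are not. The proof needs neither the theory of the regulator equation nor closed-loop stability. It also excludes, for this example, every linear finite-dimensional regulator with bounded coefficients, periodic or not. For single-input single-output minimum-phase plants with uniform relative degree and a marginally stable exosystem, we then reprove their characterization of internal models by finite linear parameterization, and their three criteria for its failure. An aperiodic example shows that a regulator outside the internal-model-based class can succeed when this parameterization fails.

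**Index Terms**—Output regulation; time-varying systems; robustness; internal models.

## 1 Introduction

Output regulation asks for a feedback law that removes the effect of exogenous signals from a tracking error. For time-invariant linear systems, a finite-dimensional internal model of these signals does so robustly [1, 2]. Time-varying versions of the regulator equation were developed in [3, 4]. Robust finite-dimensional designs were obtained in [5] for periodic systems and in [6] for systems with periodic jumps, under conditions on how the steady-state input depends on the uncertainty.

Negative results are known when the class of perturbations is large. Paunonen [7] showed by lifting that a time-invariant discrete-time controller for a periodic system must be infinite-dimensional if it is to tolerate arbitrary small perturbations. Bin, Astolfi and Marconi [8] exhibited nonlinear problems for which no smooth finite-dimensional regulator tolerates all small continuous perturbations.

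Zha and Zhang [9] found that, for linear time-varying systems, one affine parameter is enough. Their main conclusion is that some robust regulation problems cannot be solved by any linear finite-dimensional internal-model-based regulator [9, Thm. 4.2]. Their proof has five steps:

- express regulation through Sylvester differential equations;
- solve the regulator equation and prove asymptotic uniqueness;
- characterize internal models by a finite linear parameterization of the solution;
- transfer this characterization to regulators;
- exhibit systems that violate it.

Their later paper [10] turns to adaptive nonlinear regulators and refers back to [9] for this argument. We know of no other proof.

Our proof compares finitely many closed-loop trajectories directly. The example, the use of distinct poles, and the observation that the free responses of a regulator form a finite-dimensional space all come from [9]. Taking limits along time translates is classical [11, 12], and limit sets serve a similar purpose in [8, 13]. Lower bounds on regulator order for autonomous nonlinear problems appear in [14]. What we add is the cancellation of regulator states on time windows, which replaces the first four steps.

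The contributions are the following.

1. We prove [9, Thm. 4.2] in two short paragraphs, Lemma 3.1 and Theorem 3.1. The same proof shows that, in the example, a regulator of order $\nu$ with bounded coefficients can regulate at no more than $\nu$ parameter values.
2. Under the standing assumptions of [9], we reprove the accompanying results of [9, Sec. 4]. This part is independent of the main proof and stays closer to [9]. For periodic systems we add a lower bound on the order of any regulator whose coefficients, and the derivative of whose output matrix, are bounded.
3. We give an aperiodic problem that is solved by an integrator although finite linear parameterization fails. This realizes a possibility left open in [9, Rem. 4.2].

*Notations:* $\Phi_M(t,\tau)$ is the transition matrix of $M(t)$, and $\otimes$ is the Kronecker product. A function *decays* if it tends to zero as $t\to\infty$. Limits of functions of $(t,\mu)$ are taken for each fixed $\mu$.

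*Abbreviations:* IM stands for internal model, RE for regulator equation, UAS for uniformly asymptotically stable, and UB for bounded on $t\ge0$.

## 2 Problem Formulation

We use the setting of [9]. The system is

$$
\dot w=S(t)w,\qquad \dot x=A(t,\mu)x+B(t,\mu)u+P(t,\mu)w,\qquad e=C(t,\mu)x+Q(t,\mu)w, \tag{1}
$$

with $w\in\mathbb R^\rho$, $x\in\mathbb R^n$ and scalar $u,e$. The parameter $\mu$ ranges over a compact cube $\mathcal P$ centered at $0$, with open neighborhood $\mathcal U$. The data are smooth, and they are bounded on $\mathbb R$ together with the time derivatives that we use.

A *regulator* of order $\nu$ is a system

$$
\dot\xi=F(t)\xi+G(t)e,\qquad u=H(t)\xi,\qquad \xi\in\mathbb R^\nu, \tag{2}
$$

with smooth coefficients independent of $\mu$. It is *bounded* if $F,G,H$ are UB.

**Problem 1 (Robust Regulation).** Find a regulator such that, for every $\mu\in\mathcal P$,

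(i) the matrix $A_{\rm cl}=\begin{bmatrix}A&BH\\GC&F\end{bmatrix}$ is UAS;

(ii) every closed-loop trajectory is bounded and has $e\to0$.

**Assumption 1.** $S$ is marginally stable: $\sup_{t,\tau\in\mathbb R}\|\Phi_S(t,\tau)\|<\infty$.

**Assumption 2.** A Lyapunov transformation brings (1) to the Byrnes–Isidori form, with $x=\operatorname{col}(y_1,\dots,y_r,\eta)$ and

$$
\begin{aligned}
\dot y_i&=y_{i+1}+P_iw\quad(i<r), & \dot y_r&=\alpha^Tx+bu+P_rw,\\
\dot\eta&=A_\eta\eta+\beta y_1+P_\eta w, & e&=y_1+Qw,
\end{aligned} \tag{3}
$$

where $|b|$ is bounded away from zero.

**Assumption 3.** The zero dynamics $A_\eta$ are uniformly exponentially stable.

The RE for a pair $(\Pi,R)$ is

$$
\dot\Pi+\Pi S=A\Pi+BR+P,\qquad C\Pi+Q\to0. \tag{4}
$$

The row $R(t,\mu)$ is called an *error-zeroing mapping*. The next two definitions restate [9, Def. 3.1, Cor. 4.1 and Rem. 4.2].

**Definition 2.1 (Internal Model).** Let $\Xi(t)$ and the row $\Gamma(t)$ be smooth, with $\Xi$ marginally stable and $\Xi,\Gamma,\dot\Gamma$ UB. The pair $\{\Xi,\Gamma\}$ is an *asymptotic IM for $R$* if there is a UB mapping $\hat\Sigma$, smooth on $\mathbb R\times\mathcal U$, such that for all $\mu\in\mathcal P$

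$$
\dot{\hat\Sigma}+\hat\Sigma S=\Xi\hat\Sigma,\qquad R-\Gamma\hat\Sigma\to0. \tag{5}
$$

The regulator *embeds* $\{\Xi,\Gamma\}$ if some UB matrix $L(t)$ satisfies $\dot L+L\Xi=FL$ and $\Gamma=HL$.

**Definition 2.2 (IM-Based Regulator).** A regulator that solves Problem 1 is *IM-based* if it embeds an asymptotic IM for $H\Sigma$, where $(\Pi_c,\Sigma)$ is a UB solution of

$$
\dot\Pi_c+\Pi_cS=A\Pi_c+BH\Sigma+P,\qquad \dot\Sigma+\Sigma S=F\Sigma+G(C\Pi_c+Q). \tag{6}
$$

For an IM-based regulator, every $\mu$ and every exosystem solution $w$ give a closed-loop trajectory with

$$
e\to0,\qquad u-H\bar\xi\to0\quad\text{for some solution of }\ \dot{\bar\xi}=F\bar\xi. \tag{7}
$$

Indeed, take $x=\Pi_cw$, $\xi=\Sigma w$ and $\bar\xi=L\hat\Sigma w$. The main proof uses only this consequence of the definitions.

## 3 Cancellation on Time Windows: A Direct Proof of the Obstruction

**Lemma 3.1 (Cancellation).** *Let $(\xi_j,e_j,u_j)$, $j=0,\dots,\nu$, solve (2) with $e_j\to0$. Here $e$ and $u$ may be vectors. Suppose that either*

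*(a) the regulator is bounded, or*

*(b) each of these solutions satisfies (7).*

*Then for every $T>0$ there are unit vectors $c^k\in\mathbb R^{\nu+1}$ such that*

$$
\max_{kT\le t\le (k+1)T}\Big|\sum_j c_j^ku_j(t)\Big|\to0\qquad(k\to\infty).
$$

**Proof.** Any $\nu+1$ vectors in $\mathbb R^\nu$ are linearly dependent. In case (b), take one unit vector $c$ with $\sum_jc_j\bar\xi_j(0)=0$. Then $\sum_jc_j\bar\xi_j\equiv0$, so $\sum_jc_ju_j\to0$.

In case (a), take $c^k$ with $\sum_jc_j^k\xi_j(kT)=0$. Variation of constants gives

$$
\sum_jc_j^ku_j(t)=\int_{kT}^tH(t)\Phi_F(t,\tau)G(\tau)\sum_jc_j^ke_j(\tau)\,d\tau .
$$

The kernel is bounded for $0\le t-\tau\le T$, because $\|\Phi_F(t,\tau)\|\le\exp(T\sup\|F\|)$. Since every $e_j$ decays, the claim follows. ∎

**Theorem 3.1 (Obstruction).** *The system*

$$
\dot w=0,\qquad \dot x=u,\qquad e=(2+\mu+\sin t)\,x+w,\qquad |\mu|\le\tfrac12, \tag{8}
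$$

*satisfies Assumptions 1–3. Problem 1 for this system is solved by no IM-based regulator and by no bounded regulator. Moreover, a bounded regulator of order $\nu$ admits a closed-loop trajectory with $w\equiv1$ and $e\to0$ for at most $\nu$ values of $\mu$.*

**Proof.** The coordinate $y_1=(2+\mu+\sin t)x$ gives (3) with $r=n=1$ and $b\ge\frac12$, so the assumptions hold.

If one of the remaining claims fails, there are distinct $\mu_0,\dots,\mu_\nu$ and corresponding trajectories with $w\equiv1$ to which Lemma 3.1 applies. Put

$$
f_j(t)=\frac1{2+\mu_j+\sin t},\qquad\text{so that}\qquad x_j+f_j=e_jf_j\to0 .
$$

Take $T=2\pi$ and pass to a subsequence along which $c^k$ tends to a unit vector $c$. For $0\le t\le T$,

$$
\sum_jc_j^k\big[x_j(kT+t)-x_j(kT)\big]=\int_{kT}^{kT+t}\sum_jc_j^ku_j(\tau)\,d\tau\to0 .
$$

Since $x_j(kT+t)\to-f_j(t)$, the function $\sum_jc_jf_j$ is constant. Thus the rational function $\sum_jc_j/(2+\mu_j+\sigma)$ is constant on $[-1,1]$, and so has no poles. Its residue at $\sigma=-2-\mu_j$ is $c_j$. Hence $c=0$, a contradiction. ∎

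**Remark 3.1.** The assertion about IM-based regulators is [9, Thm. 4.2], and (8) is [9, Example 1]. That assertion needs no bound on $F,G,H$. For periodic problems, [9, Rem. 4.2] removes the restriction to IM-based regulators by means of periodic solutions of the closed-loop equations. Case (a) needs no such solutions and allows aperiodic regulators. There the error may move the regulator state arbitrarily far over a long time, which is why $c^k$ is chosen afresh in each period.

**Remark 3.2.** Stabilization is not the difficulty in (8). For any continuous $\kappa(t)\in[\frac18,\frac78]$, the equation

$$
\ddot x+\dot x+\kappa(t)x=0 \tag{9}
$$

is UAS, because $W=\dot x^2+(x+\dot x)^2$ satisfies

$$
\dot W=-2(1-\kappa)\dot x^2-2\kappa(x+\dot x)^2\le-W/4 .
$$

With $w=0$, the regulator $\dot\xi=-\xi-e/4$, $u=\xi$ turns (8) into (9) for every $\mu\in\mathcal P$.

## 4 Dimension of the Error-Zeroing Family

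Theorem 3.1 does not depend on this section. Here we recover the general results that surround it in [9]. Assumptions 1–3 hold throughout.

### 4.1 Finite Linear Parameterization: What an Internal Model Can Generate

**Lemma 4.1.** *The RE (4) has a UB solution $(\bar\Pi,\bar R)$ with $\dot{\bar R}$ UB. In the coordinates (3), it is $T$-periodic if the data are. If $(\Pi,R)$ is any UB solution with $R$ uniformly continuous on $t\ge0$, then $R-\bar R\to0$.*

**Proof.** See Appendix A.1.

For the rest of this subsection, $(\Pi,R)$ is a UB solution of (4), smooth in $t$, with $\dot R$ UB. The next two statements are [9, Thm. 4.1 and Cor. 4.1], where $\max\{1,r-2\}$ bounded derivatives of $R$ are assumed.

**Theorem 4.1 (Finite Linear Parameterization).** *An asymptotic IM for $R$ exists if and only if*

$$
R(t,\mu)=R(t,0)+\sum_{k=1}^m\theta_k(\mu)R_k(t)+\Delta(t,\mu), \tag{10}
$$

*where the $R_k$ are smooth, UB and non-decaying, $\theta_k\in C^\infty(\mathcal U)$, and $\Delta$ decays for each $\mu\in\mathcal P$. In that case one may take $R_k=R(\cdot,\mu_k)-R(\cdot,0)$ for suitable $\mu_k\in\mathcal P$, and then*

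$$
\Xi=I_{m+1}\otimes S,\qquad \Gamma=\begin{bmatrix}R(\cdot,0)&R_1&\cdots&R_m\end{bmatrix} \tag{11}
$$

*is an asymptotic IM. If $S$ and $R$ are $T$-periodic, so are these $R_k$ and this IM, and $\Delta\equiv0$ for $\mu\in\mathcal P$.*

**Proof.** See Appendix A.2.

**Corollary 4.1.** *A bounded regulator that makes $A_{\rm cl}$ UAS for all $\mu\in\mathcal P$ and embeds an asymptotic IM for $R$ is an IM-based solution of Problem 1. Conversely, every IM-based solution embeds an asymptotic IM for $R$.*

*Hence (10) is necessary for an IM-based solution. It is sufficient whenever the IM (11) can be embedded in a bounded stabilizing regulator.*

**Proof.** See Appendix A.3.

The proviso on stabilization is also present in [9, Cor. 4.1], where the regulator is the bounded one of [9, App. B].

### 4.2 Infinite Dimension: Uncertain Gain and Uncertain Zero Dynamics

Let $d$ be the dimension of the span of $\{\bar R(\cdot,\mu):\mu\in\mathcal P\}$ modulo decaying functions. By Corollary 4.1, an IM-based solution forces $d<\infty$. For periodic systems, Lemma 3.1 extends this conclusion to other regulators.

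**Proposition 4.1 (Order Bound).** *Let the data in (3), including $S$, be $T$-periodic. If a bounded regulator of order $\nu$ with $\dot H$ UB solves Problem 1, then $d\le\nu\rho$. The regulator need not be periodic or IM-based.*

**Proof.** See Appendix A.4.

The next statement contains [9, Lemmas 4.1–4.3]. Put $V=P_\eta-\beta Q$. When $\eta$ is scalar, let $\alpha_\eta$ be the last entry of $\alpha$.

**Proposition 4.2.** *Suppose that $\mu$ enters (3) only in the coefficient indicated below, through a scalar $\theta$ that ranges over a nondegenerate interval. Then $d=\infty$ in each of the following cases.*

*(i) $b=b_0(t)(1+\theta E(t))$. Let $\bar R_0$ be the mapping $\bar R$ for $b=b_0$. There are $v\in\mathbb R^\rho$, $\phi>0$ and a nondegenerate interval $I$ such that $E$ takes each value in $I$ at arbitrarily late times at which $|\bar R_0v|\ge\phi$.*

*(ii) The data are $T$-periodic, $\eta$ is scalar, and $A_\eta=a(t)+\theta$. The function $\alpha_\eta$ vanishes identically on no open interval. The row $U=T_\eta^{-1}VT_S$ has infinitely many nonzero Fourier coefficients, where $T_\eta$ and $T_S$ are $T$-periodic Floquet factors of $a$ and $S$.*

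*(iii) The data are $T$-periodic, $\eta$ is scalar, and $A_\eta=a(t)+\theta E(t)$. At some time $t_*$, $E$ vanishes while $\dot E$, $V$ and $\alpha_\eta$ do not.*

*In each case no IM-based regulator solves Problem 1. In cases (ii) and (iii), neither does any bounded regulator with $\dot H$ UB.*

**Proof.** See Appendix A.5.

## 5 Illustrative Example

We show that periodicity cannot be dropped from Proposition 4.1, and that (10) is not necessary for solving Problem 1 in general. The mechanism is the familiar one of integral action under slow variation. Consider

$$
\dot w=0,\qquad \dot x=-x+u,\qquad e=Cx+w,\qquad C=2+\mu+\sin\log(1+t^2),\qquad |\mu|\le\tfrac12 .
$$

Assumptions 1–3 hold as for (8). Put $f=1/C$, so that $\dot f\to0$. The pair $\Pi=-f$, $R=-f-\dot f$ solves (4), and $\dot R$ is UB.

Suppose that $\sum_jc_jR(\cdot,\mu_j)$ decays for distinct $\mu_j$. The sine takes every value $\sigma\in[-1,1]$ at arbitrarily late times, so $\sum_jc_j/(2+\mu_j+\sigma)=0$ on $[-1,1]$. Hence $c=0$. Therefore $d=\infty$, and no IM-based solution exists.

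Now use the integrator $\dot\xi=-e/4$, $u=\xi$. The variables $\tilde x=x+fw$ and $\tilde\xi=\xi+fw$ satisfy

$$
\dot{\tilde x}=-\tilde x+\tilde\xi+\dot fw,\qquad \dot{\tilde\xi}=-\tfrac14C\tilde x+\dot fw,\qquad e=C\tilde x .
$$

The unforced system is (9) with $\kappa=C/4$, so it is UAS. The forcing decays, so $\tilde x$, $\tilde\xi$ and $e$ decay. This first-order bounded regulator therefore solves Problem 1.

## 6 Conclusion and Future Work

The obstruction of Zha and Zhang follows from one linear dependence among regulator states. For their example, renewing that dependence in each period also excludes all bounded linear finite-dimensional regulators. Section 5 shows that, without periodicity, a bounded regulator can follow an infinite-dimensional family that varies slowly enough. It remains to characterize the aperiodic problems that bounded regulators can solve.

## Appendix A Proofs for Section 4

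We use the fact that a UAS linear system is exponentially stable, so that a decaying input produces a decaying state.

### A.1 Proof of Lemma 4.1

Work in the coordinates (3). Define the rows of $\bar\Pi$ by $\bar\Pi_1=-Q$, by $\bar\Pi_{i+1}=\dot{\bar\Pi}_i+\bar\Pi_iS-P_i$ for $i<r$, and by

$$
\bar\Pi_\eta(t)=\int_{-\infty}^t\Phi_{A_\eta}(t,\tau)V(\tau)\Phi_S(\tau,t)\,d\tau,\qquad V=P_\eta-\beta Q .
$$

Set

$$
\bar R=b^{-1}\big(\dot{\bar\Pi}_r+\bar\Pi_rS-P_r-\alpha^T\bar\Pi\big). \tag{12}
$$

Substitution verifies (4). The formulas give the stated bounds and periodicity.

For an exosystem solution $w$, the pair $x=(\Pi-\bar\Pi)w$, $u=(R-\bar R)w$ is a UB trajectory of (3) without exogenous input, and $y_1\to0$. Since $\dot x$ is UB and $u$ is uniformly continuous, all of $\dot y_1,\dots,\dot y_r$ are uniformly continuous.

Barbalat's lemma [15, Lem. 8.2] states that if $g$ has a finite limit and $\dot g$ is uniformly continuous, then $\dot g\to0$. Applying it $r$ times shows that $y_2,\dots,y_r$ and $\dot y_r$ decay. Assumption 3 gives $\eta\to0$. Hence $u=b^{-1}(\dot y_r-\alpha^Tx)\to0$. As $w$ is arbitrary, Assumption 1 yields $R-\bar R\to0$. ∎

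### A.2 Proof of Theorem 4.1

Write $[g]$ for the class of $g$ modulo decaying functions. Each of the two conditions gives

$$
[R(\cdot,\mu)-R(\cdot,0)]=\mathcal LZ(\mu)\qquad(\mu\in\mathcal P),
$$

where $\mathcal L$ is linear on a finite-dimensional space and $Z$ is smooth on $\mathcal U$. For (10), take $Z=(\theta_k)_k$ and $\mathcal LZ=[\sum_kZ_kR_k]$. For an IM, take $Z(\mu)=\hat\Sigma(0,\mu)-\hat\Sigma(0,0)$ and $\mathcal LZ=[\Gamma\Phi_\Xi(\cdot,0)Z\Phi_S(0,\cdot)]$.

Choose $\mu_1,\dots,\mu_m\in\mathcal P$ so that the $\mathcal LZ(\mu_k)$ form a basis of the span of $\mathcal LZ(\mathcal P)$, and extend it to a basis of the range of $\mathcal L$. Let $\theta_k(\mu)$ now be the $k$th coordinate of $\mathcal LZ(\mu)$, which is smooth on $\mathcal U$. Then (10) holds with $R_k=R(\cdot,\mu_k)-R(\cdot,0)$. These $R_k$ do not decay, and they inherit the bounds and periodicity of $R$.

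The pair (11) satisfies (5) with $\hat\Sigma=\operatorname{col}(1,\theta_1,\dots,\theta_m)\otimes I_\rho$. Thus each condition implies both. In the periodic case $\Delta$ is periodic and decays, so it vanishes. ∎

### A.3 Proof of Corollary 4.1

For the first claim, let $(\Pi_c,\Sigma)$ solve (6) with zero initial value. Then $X=\operatorname{col}(\Pi_c-\Pi,\ \Sigma-L\hat\Sigma)$ satisfies

$$
\dot X+XS=A_{\rm cl}X+\operatorname{col}\big(B(\Gamma\hat\Sigma-R),\ G(C\Pi+Q)\big).
$$

The last term decays, so $X\Phi_S(t,0)$ decays, and hence so does $X$. Therefore $(\Pi_c,\Sigma)$ is UB, $C\Pi_c+Q\to0$ and $H\Sigma-\Gamma\hat\Sigma\to0$. Every closed-loop trajectory differs from $(\Pi_cw,\Sigma w)$ by a decaying solution of the unforced loop. This proves the first claim.

For the converse, $(\Pi_c,H\Sigma)$ is a UB solution of (4). The continuous function $H\Sigma$ is asymptotic to $\Gamma\hat\Sigma$, whose derivative is UB, so $H\Sigma$ is uniformly continuous. Lemma 4.1 gives $R-H\Sigma\to0$, and hence $R-\Gamma\hat\Sigma\to0$. The remaining claims follow from Theorem 4.1. ∎

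### A.4 Proof of Proposition 4.1

Take any $\mu_0,\dots,\mu_{\nu\rho}\in\mathcal P$. Let $(\Pi_j,\Sigma_j)$ solve (6) at $\mu_j$ with zero initial value. Multiplying by the columns of $\Phi_S(t,0)$ gives closed-loop trajectories. By Problem 1(ii) and Assumption 1, $(\Pi_j,\Sigma_j)$ is UB and $(\Pi_j,H\Sigma_j)$ solves (4). The derivative of $H\Sigma_j$ is UB, so $H\Sigma_j-\bar R(\cdot,\mu_j)\to0$ by Lemma 4.1.

Apply Lemma 3.1(a) to $\rho$ parallel copies of the regulator, which have total order $\nu\rho$, with outputs $H\Sigma_j\Phi_S(t,0)$. Multiply by the bounded matrix $\Phi_S(0,t)$ and take a limit point $c$ of $c^k$. Periodicity of $\bar R$ gives $\sum_jc_j\bar R(\cdot,\mu_j)\equiv0$ with $c\ne0$. ∎

### A.5 Proof of Proposition 4.2

Cases (i) and (iii) follow the arguments of [9]. Case (ii) uses a polynomial identity in place of their selection of an eigenvector. Below, the $\theta_j$ are distinct.

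*Case (i).* By (12), $\bar R=\bar R_0/(1+\theta E)$. Suppose that $\sum_jc_j\bar R(\cdot,\theta_j)$ decays. Evaluating at the stated times gives $\sum_jc_j/(1+\theta_j\sigma)=0$ for $\sigma\in I$. These rational functions are linearly independent, so $c=0$.

For the other two cases, put $z_j=\bar\Pi_\eta(\cdot,\theta_j)$ and $Dz=\dot z+zS-az$. Then

$$
Dz_j=\theta_jEz_j+V,
$$

with $E=1$ in case (ii). By (12), the function $\bar R(\cdot,\theta_j)+b^{-1}\alpha_\eta z_j$ does not depend on $j$. Suppose that $d<\infty$ and take $d+2$ parameter values. Since $\bar R$ is periodic, some $c\neq0$ satisfies both $\sum_jc_j=0$ and $\sum_jc_j\bar R(\cdot,\theta_j)\equiv0$. Hence

$$
\sum_jc_jz_j=0\quad\text{wherever }\alpha_\eta\ne0. \tag{13}
$$

*Case (ii).* By continuity, (13) holds everywhere. Applying $\prod_i(D-\theta_i)$ gives $p(D)V=0$, where

$$
p(s)=\sum_jc_j\prod_{i\ne j}(s-\theta_i).
$$

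This polynomial is nonzero, since $p(\theta_j)\ne0$ whenever $c_j\ne0$.

Let $\lambda$ and $S_0$ be the constant Floquet generators of $a$ and $S$. In the coordinates $Y=T_\eta^{-1}zT_S$, the operator $D$ becomes $Y\mapsto\dot Y+Y(S_0-\lambda I_\rho)$. The Fourier coefficients of $U$ therefore satisfy

$$
U_k\;p\big(S_0+(2\pi\mathrm ik/T-\lambda)I_\rho\big)=0 .
$$

The matrix factor is invertible for all but finitely many $k$. So only finitely many $U_k$ are nonzero, a contradiction.

*Case (iii).* Choose an open interval $J\ni t_*$ on which $\alpha_\eta\neq0$ and $E$ vanishes only at $t_*$. Applying $D$ to (13) on $J$ gives

$$
E\sum_jc_j\theta_jz_j+V\sum_jc_j=0 .
$$

Evaluating at $t_*$ shows that $\sum_jc_j=0$, and then $\sum_jc_j\theta_jz_j=0$ on $J$. Repeating this step with $c_j\theta_j$ in place of $c_j$ yields $\sum_jc_j\theta_j^q=0$ for all $q\ge0$. The Vandermonde matrix is invertible, so $c=0$, a contradiction.

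The assertions about regulators follow from Corollary 4.1 and Proposition 4.1. ∎
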